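# A student and a notebook can emulate every linear-size memory in isotropic environments

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Theories of complementary learning systems divide memory between a component that extracts regularities and one that records episodes. They assume this architecture, leaving open whether another would use storage better. Here we consider $O(N)$ episodes whose cues are uniform on a sphere in $N$ dimensions and whose outcomes come from an arbitrary, randomly oriented teacher. Computation is unrestricted, and recall uses intact cues. We prove that, for large $N$, every memory with $O(N)$ bits and a fixed finite set of responses can be emulated by a student with boundedly many linear units and a notebook holding a random pattern-separated code. The emulation matches recall and generalization to any fixed accuracy, with an arbitrarily small increase in bits per dimension. For a noisy linear Gaussian teacher and squared error, we deduce the exact asymptotic tradeoff among storage, recall and generalization over all architectures. In this model, a linear student suffices for optimal recall exactly when storage does not exceed the information that the episodes carry about the teacher. Beyond that threshold, every recall-optimal memory contains a linear student that explains precisely the predictable fraction of the stored outcomes' variance.

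## INTRODUCTION

Why should there be two kinds of explicit memory? Complementary learning systems theory assigns regularities to neocortex and individual episodes to hippocampus [1]. Sun, Advani, Spruston, Saxe and Fitzgerald made this proposal quantitative with a linear student that learns about a teacher by replaying examples from a notebook [2]. They showed that the pair can outperform either of their two modules alone, and argued that predictability should decide what is consolidated.

Such comparisons cannot show that the division itself is the right one. A single network with enough capacity can learn both rules and exceptions [3], as has been quantified for kernel and random-feature learners [4]. Relations between memorization and generalization are also known for linear models with general priors [5]. These results concern specified classes of predictors. A normative account of the architecture must compare it with every other use of the same storage.

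Information theory provides such comparisons, and compression is central to several theories of consolidation [6–8]. The closest exact results treat the two functions of memory separately. Ngampruetikorn and Schwab found the optimal compression of a regression problem whose inputs are fixed in advance [9]. Guo and Li found the optimal memory for recognizing structureless facts, where there is no rule to learn [10]. When rules and episodes coexist, the same bits can serve both. The readout also sees just one cue at a time, so it cannot use classical codes that require all the training inputs.

Here we solve this joint problem for isotropic environments in which experience and storage grow at most linearly with input dimension. We first show that any memory can be replaced by a student and a notebook. We then compute the optimal performance for the linear teacher of ref. [2] and determine how optimal recall divides the work.

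## RESULTS

### Formalizing memory without an architecture

An episode consists of a cue $x$, uniform on the unit sphere of $\mathbb R^N$, and an outcome
$$y=t(Ux,\omega,\xi).$$
The teacher $t$ is any measurable function, $\omega$ holds its hidden parameters, and $\xi$ is fresh noise. The unknown rotation $U$ is uniform, independent of the other variables, and shared across episodes. We call such an environment *isotropic*. Examples include noisy, nonlinear and partially observed teachers, and networks of any width and depth with i.i.d. centered Gaussian first-layer weights.

A *memory* receives $P$ episodes $D=(x^\mu,y^\mu)_{\mu\le P}$ and forms a discrete state $M$ by any randomized procedure. It may use innate wiring $Z$, independent of the environment. It then answers a cue with an arbitrary measurable function $f_{M,Z}(x)$. Its *size* is the entropy $H=H(M\mid Z)$, in nats. Any device with $B$ modifiable bits has size at most $B\log2$.

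We next define a restricted class of memories with responses in a finite set $A$. A *$k$-frame* is a $k\times N$ weight matrix $J$ with $JJ^T=NI_k$. A *rule* of width $k$ is a Lipschitz map $z\mapsto q(\cdot\mid z)$ from $\mathbb R^k$ to probability distributions on $A$. Let $\phi_q(z,\cdot)$ be the step function that converts a standard normal variable into a draw from $q(\cdot\mid z)$.

A *student–notebook system* has a finite repertoire $\Phi$ of rules and two innate, independent, i.i.d. lists.

- Entry $i$ of the student list is a uniformly chosen rule $q_i\in\Phi$ and a uniformly random frame $J_i$ of matching width.
- Entry $j$ of the notebook list is a cubic form $h_j(x)=\sum_{a,b,c}g^{(j)}_{abc}x_ax_bx_c$ with independent standard normal coefficients.

The system stores one address in each list and responds with
$$\phi_{q_i}\big(J_ix,\;h_j(x)\big).\tag{1}$$
The notebook separates patterns: its values on two cues have correlation $(x\cdot x')^3$.

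We charge this system its *address length* $\ell=\mathbb E\log i+\mathbb E\log j$. This is essentially a stricter charge than size, because $H\le\ell+2\log(1+\ell)+2$.

### Student–notebook systems are universal

**Theorem 1.** *Fix a finite set $A$ and $\alpha,R,\varepsilon>0$. There are a finite repertoire $\Phi$ and an integer $N_0$ with the following property. Let $N\ge N_0$ and $P\le\alpha N$. For every isotropic environment and every $A$-valued memory of size $H\le RN$, some student–notebook system has address length at most $H+\varepsilon N$ and reproduces each of the following within total variation distance $\varepsilon$:*

1. *the joint law of the outcomes and responses for all $P$ stored episodes;*
2. *the joint law of the outcome and response for a novel episode.*

The repertoire, and hence the student's width, does not depend on $N$, the teacher or the memory being emulated. One emulator matches every bounded loss at once. Responses may include a familiarity judgment, or separate reports for recall and prediction.

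The proof is in Supplementary Material 1 and 2. Its main step shows that a randomly rotated readout behaves like noise once boundedly many projections are specified. The exceptions have probability at most $e^{-CN}$, where $C$ can be made arbitrarily large. A memory with $O(N)$ bits cannot select an event that rare.

Particular kernel and random-feature models are known to behave like a linear model plus noise [11,12], and learned data structures combine models with hashing by design [13]. Theorem 1 obtains such a decomposition for arbitrary readouts while preserving storage.

### The exact tradeoff among storage, memorization and generalization

We now take the linear teacher of ref. [2], with cues normalized to unit length:
$$y=w\cdot x+\epsilon,\qquad w\sim\mathcal N(0,sI_N),\qquad\epsilon\sim\mathcal N(0,\sigma^2).$$
Here $0<s<1$, $s+\sigma^2=1$, and the signal-to-noise ratio is $\mathcal S=s/\sigma^2$. We let $P/N\to\alpha\in(0,\infty)$.

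A memory now has two real-valued readouts of the same state. The recall readout $r$ has expected mean squared error $E_m$ on stored episodes. The prediction readout $g$ has expected squared error $E_g$ on a novel episode. A triple $(R,e_m,e_g)$ is *achievable* if it bounds the upper limits of $(H/N,E_m,E_g)$ for some sequence of memories.

Let $X$ be the $P\times N$ matrix of cues. Let $\rho$ be the limiting Marchenko–Pastur spectrum of $X^TX$, and let $\nu=(\rho+(\alpha-1)\delta_0)/\alpha$ be that of $XX^T$. Put
$$Y_\lambda=s\lambda+\sigma^2,\qquad G=\int\frac{s^2\lambda}{Y_\lambda}\,d\rho,\qquad I_*=\frac12\int\log(1+\mathcal S\lambda)\,d\rho.$$
The Bayes-optimal generalization error is $1-G$. The *predictive information* $I_*$ is the information per dimension that the episodes carry about the teacher [14].

For $\theta>0$, $c,\tau\ge0$ and a positive semidefinite $2\times2$ matrix $C$, define
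$$V_\lambda=C_{11}\lambda+\tau^2+\theta,\qquad K_\lambda=1+c\,(C_{22}-\lambda C_{12}^2/V_\lambda),$$
$$\Psi(C,\tau)=\frac\alpha2\int\Big[\log\frac{V_\lambda}\theta+\frac{Y_\lambda}{V_\lambda}\Big]d\nu+\frac12\int\Big[\log K_\lambda+\frac{c\lambda Y_\lambda}{K_\lambda}\Big(\frac s{Y_\lambda}-\frac{C_{12}}{V_\lambda}\Big)^2\Big]d\rho.\tag{2}$$

**Theorem 2.** *For the linear teacher, $(R,e_m,e_g)$ is achievable if and only if, for all $\theta>0$ and $c\ge0$,*
$$R+\frac{\alpha e_m}{2\theta}+\frac{ce_g}2\ \ge\ \Lambda(\theta,c):=\frac c2(1-G)+\min_{\tau,\,C:\,C_{22}\le1}\Psi(C,\tau).\tag{3}$$
*Every achievable triple is attained by random mixtures of systems of the form*
$$r(x)=v\cdot x+\tau h_j(x),\qquad g(x)=m\cdot x,\tag{4}$$
*where $(v,m)$ is selected from a list of Gaussian weight vectors.*

Thus the best performance over all encoders and readouts is given by a four-parameter minimization (Supplementary Material 3).

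### Predictability determines the division of labor

Let $e(R)$ be the least achievable memory error at size $R$ per dimension. We call a sequence that attains it *recall-optimal*.

**Theorem 3.** *For the linear teacher:*

1. *Memories with linear recall readouts can attain $e(R)$ if and only if $R\le I_*$.*
2. *For $R\ge I_*$,*
$$e(R)=\sigma^2\exp\big(-2(R-I_*)/\alpha\big).\tag{5}$$
*This is attained by spending $I_*$ on a student sampled from the posterior of $w$, and $R-I_*$ on a notebook.*
3. *For $R\ge I_*$, the least generalization error of a recall-optimal memory is $1-G^2/s$.*

The lower bound in Eq. (5) is Shannon's [15], and coding a posterior sample followed by residuals is an idea from description-length theory [16,17]. Theorem 3 shows that a readout seeing a single cue attains this bound. Below $I_*$, and in part 3, our proof relies on the emulation theorem.

Above the threshold, the division of labor is common to all optimal memories.

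**Theorem 4.** *For the linear teacher, take any recall-optimal sequence with $R\ge I_*$. Its recall readout can be modified, changing the answer to a novel cue with vanishing probability and preserving optimality, so that the following holds. Write $r(x)=v\cdot x+r_\perp(x)$, where $r_\perp$ is orthogonal to linear functions on the sphere. Then*
$$\frac{\mathbb E|v|^2}N\to s,\qquad\frac{\mathbb E\,v\cdot w}N\to G,\qquad\mathbb E\|r_\perp\|^2\to\sigma^2-e(R),$$
$$\frac1P\sum_\mu\mathbb E(y^\mu-v\cdot x^\mu)^2\to\sigma^2.$$

Removing $r_\perp$ is an analogue of a notebook lesion that makes sense for any architecture. The remaining memory score $1-E_m$ equals $\mathcal S/(1+\mathcal S)$, whatever the load or the surplus storage.

Moreover, the prediction $(G/s)\,v\cdot x$ attains the error in Theorem 3(3). Every such memory therefore generalizes, even though it was optimized only for recall. Its best readout captures a fraction $(G/s)^2$ of the predictable variance, the square of the fraction captured by Bayesian inference.

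For example, take $\alpha=1$ and $\mathcal S=4$. The notebook becomes necessary above $0.92$ bits per input dimension. The lesioned memory score is then $0.80$. The generalization score $1-E_g$ is $0.30$, against a Bayes-optimal value of $0.49$.

## DISCUSSION

In isotropic environments with linear experience and storage, no third kind of memory improves on a small student combined with a pattern-separated notebook. For the linear teacher, the allocation of the predictable component to the student also follows from efficient storage.

Sun et al. reached a related allocation by optimizing generalization [2], and the two principles can be distinguished. A Bayes-optimal student absorbs some training noise and has memory error $\sigma^4/(1-G)$, which depends on load [18]. The student in Theorem 4 has memory error $\sigma^2$ at every load. Theorem 2 gives the storage cost of moving between the two objectives.

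These results concern the final representation. Our encoders see the whole batch and search exponentially long lists, so they supply no plasticity rule or time course for consolidation. The notebook returns outcomes from intact cues and is not required to regenerate the cues. We make no claim about partial cues, anisotropic environments or superlinear storage.

## METHODS

**Notation.** For vector-valued functions on the sphere, $\langle p,\psi\rangle=\mathbb E_x[p(x)\cdot\psi(x)]$ and $\|p\|^2=\langle p,p\rangle$. A *test function* satisfies $|\psi(x)|\le1$ everywhere. Random rotations are Haar distributed unless stated otherwise. We use four known results.

**Entropy inequality.** For probability laws $\mathbb P,\mathbb Q$, a function $F$ and an event $B$,
$$\mathbb E_{\mathbb P}F\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^F,\qquad\mathbb P(B)\log\frac1{\mathbb Q(B)}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2.\tag{6}$$
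The first is an equality when $d\mathbb P\propto e^Fd\mathbb Q$.

**Concentration** [19, Theorem 5.17]. If $F$ is $L$-Lipschitz on $SO(n)$ in Frobenius norm, then $\Pr(|F-\mathbb EF|>t)\le2e^{-(n-2)t^2/(24L^2)}$.

**Selection from a list** [20, proof of Theorem 1]. Given an i.i.d. list with law $\Pi$ and a target law $\Pi'$, one can select an address $i$ whose entry has law $\Pi'$, with $\mathbb E\log i\le\mathrm{KL}(\Pi'\|\Pi)+2$. The target may depend on variables independent of the list. Related selection schemes have been used to compress network weights [21].

**Random matrices** [22]. Let the rows of $X$ be independent and either uniform on the sphere or $\mathcal N(0,I/N)$. Then the spectrum of $X^TX$ converges to $\rho$, and $\chi=\int(\lambda+1/\mathcal S)^{-1}d\rho$ satisfies
$$\frac1\chi=\frac1{\mathcal S}+\frac\alpha{1+\chi}.\tag{7}$$
We also use the standard facts that $\|X\|$ is bounded with probability tending to one and has bounded moments of every order.

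---

# Supplementary Material

## 1 Randomly rotated readouts

Functions in this section take values in $\mathbb R^A$. We write $p=\sum_\ell p_\ell$ for the decomposition into spherical harmonics, and treat high and low degrees separately.

### 1.1 High degrees

We first record an entropy inequality of the type proved in ref. [23], with its short proof.

**Lemma 1.** *Let $N\ge5$, let $O$ have law $\mathbb P$ on $SO(N)$, and let $e=(e_1,e_2)$ be an independent uniform orthonormal pair. Then*
$$\mathbb E_e\,\mathrm{KL}\big(\mathrm{law}(Oe\mid e)\,\|\,\mathrm{uniform}\big)\le\frac4N\,\mathrm{KL}(\mathbb P\|\mathrm{Haar}).$$

*Proof.* Run the heat flow on $SO(N)$ from $\mathbb P$, with density $\varrho_t$. The density of $Oe$ is obtained by averaging over right multiplication by rotations that fix $e$. This averaging commutes with the flow. By de Bruijn's identity, each divergence is the time integral of the corresponding Fisher information.

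By convexity, the Fisher information of the averaged density is at most $\int|\Pi_e\nabla\varrho_t|^2/\varrho_t$. Here $\Pi_e$ projects the Lie algebra onto the orthogonal complement of the generators fixing $e$, which has dimension $2N-3$. The adjoint representation is irreducible, so $\mathbb E_e\Pi_e$ is the scalar $(2N-3)/\binom N2\le4/N$. ∎

The next proof samples a function along a random great circle, in the spirit of sampling by subspaces [24].

**Lemma 2.** *For all $\varepsilon,C>0$ there is $d$ such that the following holds for large $N$. If $\|p\|\le1$ and $p_\ell=0$ for $\ell\le d$, then every test function $\psi$ satisfies*
$$\Pr\big(|\langle p\circ O,\psi\rangle|>\varepsilon\big)\le e^{-CN}.$$

*Proof.* For orthonormal pairs $e,e'$, put $e(t)=e_1\cos t+e_2\sin t$ and
$$F(e,e')=\frac1{2\pi}\int_0^{2\pi}p(e'(t))\cdot\psi(e(t))\,dt.$$

Suppose first that $e$ and $e'$ are independent and uniform. The addition theorem gives
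$$\mathbb E\,p(e'(t))\,p(e'(t'))^T=\sum_\ell Q_\ell(\cos(t-t'))\,\mathbb E_x\,p_\ell(x)p_\ell(x)^T,$$
where $Q_\ell$ is the Gegenbauer polynomial with $Q_\ell(1)=1$. Laplace's formula states that $Q_\ell(\cos t)=\mathbb E(\cos t+i\zeta\sin t)^\ell$, where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{N-1}$. Since $\Pr(\zeta^2>1/2)\le2/(N-1)$, we obtain
$$\mathbb EF^2\le\Delta:=\frac2{N-1}+\frac1{2\pi}\int_0^{2\pi}e^{-d\sin^2t/4}\,dt.$$
Thus $F>\varepsilon/2$ has probability at most $4\Delta/\varepsilon^2$.

Now condition $O$ on the event $B=\{\langle p\circ O,\psi\rangle>\varepsilon\}$, assumed to have positive probability, and set $e'=Oe$. Averaging over $e$ gives $\mathbb EF>\varepsilon$ and $\mathbb EF^2\le1$. By Cauchy–Schwarz, $F>\varepsilon/2$ now has probability at least $\varepsilon^2/4$.

Lemma 1 and Eq. (6) therefore give, whenever $4\Delta<\varepsilon^2$,
$$\frac4N\log\frac1{\Pr(B)}\ge\frac{\varepsilon^2}4\log\frac{\varepsilon^2}{4\Delta}-\log2.$$
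The right side is arbitrarily large when $d$ and $N$ are large. The same argument applies to $-\psi$. ∎

### 1.2 Low degrees

**Lemma 3.** *Let $p$ have degree at most $d$, with $\|p\|\le1$, and let $1\le k<N-2$. There are a $k$-frame $W$ and a polynomial $\pi$ of degree at most $d$, with $\|\pi(W\cdot)\|\le1$, such that the following holds. If $S$ is a uniform rotation subject to $WS=W$, then every test function satisfies*
$$\Pr\big(|\langle p\circ S-\pi(W\cdot),\psi\rangle|>\varepsilon\big)\le2e^{-(N-k-2)k\varepsilon^2/(24d^2)}.$$

*Proof.* For $\ell\ge1$, represent $p_\ell$ by a symmetric traceless tensor, scaled to have Frobenius norm $\|p_\ell\|$. Flatten it into a matrix $T_\ell$ whose rows are indexed by the first spatial index. The matrix $\Gamma=\sum_\ell T_\ell T_\ell^T$ has trace at most one. Let the rows of $W$ span its top $k$ eigenvectors. All remaining eigenvalues are at most $1/k$.

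Change $S$ to $S'$ in one tensor index at a time. Since $S-S'$ is supported on the orthogonal complement of the rows of $W$,
$$\|p\circ S-p\circ S'\|^2\le\sum_\ell\ell^2\|(S-S')^TT_\ell\|_F^2\le\frac{d^2}k\|S-S'\|_F^2.$$
The average of $p(Sx)$ is a polynomial in $Wx$ and the squared length $1-|Wx|^2/N$ of the remaining component of $x$. It therefore equals $\pi(Wx)$ with $\deg\pi\le d$, and its norm is at most one. Concentration on $SO(N-k)$ completes the proof. ∎

### 1.3 A regularity lemma

We combine the two bounds using the choice of widely separated scales familiar from strong regularity lemmas [25].

**Lemma 4.** *Fix $A$, $\varepsilon>0$ and $C\ge1$. There is a finite set of triples $(k,\delta,q_0)$, with $q_0$ a rule of width $k$, such that the following holds for large $N$. Let $f$ be any $A$-valued readout, and let $p(x)$ be the indicator vector of $f(x)$. For one of the triples and some $k$-frame $W$,*
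$$\Pr\Big(|\langle p\circ O-q_0(J\cdot),\psi\rangle|>\varepsilon\ \Big|\ \|WO-J\|_F\le\delta\sqrt N\Big)\le e^{-CN}$$
*for every $k$-frame $J$ and every test function $\psi$.*

*Proof.* It suffices to obtain error $13\varepsilon$. Start with $d_0=1$ and make the following choices recursively.

- Choose $k_m$ so that Lemma 3, at degree $d_m$, has failure probability at most $e^{-(C+1)N}$.
- The moments of $Wx$ converge to Gaussian moments. The polynomials $\pi$ in Lemma 3 therefore have coefficients bounded independently of $N$. Choose a finite set of polynomials $\hat\pi$ that approximates them within $\varepsilon$ in norm.
- Choose $\delta_m$ so that $\|J-J'\|_F\le\delta_m\sqrt N$ implies $\|\hat\pi(J\cdot)-\hat\pi(J'\cdot)\|\le\varepsilon$ for frames $J,J'$. The mean value theorem and the bounded moments make this choice independent of $N$.
- Choose $d_{m+1}>d_m$ from Lemma 2, with exponent $C+1+k_m\log(1+2\sqrt{k_m}/\delta_m)$.

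Since $\|p\|=1$, there is an $m\le\lceil\varepsilon^{-2}\rceil$ for which the degrees in $(d_m,d_{m+1}]$ have total norm at most $\varepsilon$. Set $k=k_m$ and $\delta=\delta_m$. Apply Lemma 3 to the degrees at most $d_m$, obtaining $W$, $\pi$ and an approximant $\hat\pi$.

A volume comparison covers the set of frames by $(1+2\sqrt k/\delta)^{kN}$ balls of radius $\delta\sqrt N$ centered at frames. These balls have equal measure, so the conditioning event has probability at least $(1+2\sqrt k/\delta)^{-kN}$. By Lemma 2, the degrees above $d_{m+1}$ contribute at most $\varepsilon$, except with conditional probability $e^{-(C+1)N}$.

The conditional law of $O$ is invariant under $O\mapsto SO$ when $WS=W$. Lemma 3, applied to $\psi\circ O^{-1}$, therefore replaces the low degrees by $\pi(WO\,\cdot)$ with error $\varepsilon$. Replacing $\pi$ by $\hat\pi$ and $WO$ by $J$ costs another $2\varepsilon$. Hence
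$$|\langle p\circ O-\hat\pi(J\cdot),\psi\rangle|\le5\varepsilon$$
except with conditional probability $e^{-CN}$.

It remains to turn $\hat\pi$ into a rule. The conditional mean $\bar p$ of $p\circ O$ takes values in the probability simplex. Average the last inequality and choose $\psi$ in the direction of $\bar p-\hat\pi(J\cdot)$. For large $N$ this gives $\mathbb E_x|\bar p(x)-\hat\pi(Jx)|\le6\varepsilon$. Projecting $\hat\pi$ onto the simplex therefore costs at most $6\varepsilon$. Projecting its argument onto the ball of radius $\sqrt{k/\varepsilon}$ costs at most $2\varepsilon$ more, and makes the resulting map $q_0$ Lipschitz. ∎

The conclusion is stable under small $L^2$ changes in $p$. The choices can thus be made on a countable dense family, and hence measurably in $f$.

## 2 Emulating an arbitrary memory

### 2.1 The information cost

Given a repertoire, define a reference law $\Pi_X$ as follows. Draw a uniform rule $q$, a uniform frame $J$, and independent responses $u_\mu\sim q(\cdot\mid Jx^\mu)$.

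**Proposition 5.** *Under the hypotheses of Theorem 1, there is a finite repertoire, depending only on $A,\alpha,R,\varepsilon$, whose rules are bounded away from zero. For each memory there is a randomized map $D\mapsto(q,J,u)$ such that:*

1. *$\mathbb E\,\mathrm{KL}(\mathrm{law}(q,J,u\mid D)\,\|\,\Pi_X)\le H+\varepsilon N$.*
2. *The sequence $(y^\mu,u_\mu)_{\mu\le P}$ has the law of the original outcomes and responses.*
3. *For a novel episode, drawing a response from $q(\cdot\mid Jx)$ reproduces the original outcome–response law within total variation $\varepsilon$.*

*Proof.* **Symmetrization.** Write $\bar M=(M,Z)$, with readout $f$ and indicator vector $p$. Draw an independent rotation $O$. Encode the episodes $(Ox^\mu,y^\mu)$ and answer $x$ with $f(Ox)$. By isotropy, the rotated environment has the original law and is independent of $O$. Thus $\bar M$ is independent of $O$, and the response statistics are unchanged. Setting $u_\mu=f(Ox^\mu)$ proves part 2.

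Fix a small $\gamma>0$ and a large integer $L$, and put $\kappa=|A|/\gamma$. Apply Lemma 4 to $f$ with accuracy $\varepsilon'\le\kappa^{-L}/L$ and exponent $C\ge\alpha L\log\kappa+1$. Define
$$q=(1-\gamma)q_0+\gamma/|A|\ \ge\ 1/\kappa.$$
Draw $J$ uniformly among frames within distance $\delta\sqrt N$ of $WO$. Given $\bar M$, this frame is uniform. Given $(\bar M,J)$, the rotation has the conditional law in Lemma 4.

Let $\mathbb P$ be the joint law of the teacher, the data and $(\bar M,O,J)$. Let $\mathbb Q$ make the last triple independent of the teacher and data, keeping both marginals. Then
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le H(M\mid Z,O)=H.\tag{S1}$$

**Stored episodes.** For $u\in A^P$, define
$$\Theta(u)=\frac{\mathbb Q(u\mid X,\bar M,J)}{\prod_\mu q(u_\mu\mid Jx^\mu)}.$$
Fix $(\bar M,J)$ and take independent rotations $O_1,\dots,O_L$ from the conditional law. The cues are independent under $\mathbb Q$, so
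$$\mathbb E_X\Theta(u)^L=\mathbb E_{O_1,\dots,O_L}\prod_\mu m_{u_\mu},\qquad m_a=\mathbb E_x\prod_{l=1}^L\frac{p_a(O_lx)}{q(a\mid Jx)}.$$

Replace the numerators in $m_a$ by $q_0(a\mid Jx)$ one at a time. At step $l$, the factor multiplying $p_a(O_lx)-q_0(a\mid Jx)$ is bounded by $\kappa^L$ and independent of $O_l$. By Lemma 4, outside an event of probability $L|A|e^{-CN}$,
$$m_a\le(1-\gamma)^{-L}+L\kappa^L\varepsilon'\le2(1-\gamma)^{-L}\qquad\text{for all }a.$$
On that event we use $m_a\le\kappa^L$. Our choice of $C$ then gives $\mathbb E_X\Theta(u)^L\le2^{P+1}(1-\gamma)^{-LP}$ for large $N$.

Sum over $u$ and apply Eq. (6) to $L\log\max_u\Theta(u)$. This yields
$$\mathbb E_{\mathbb P}\log\Theta(u)\le\frac{RN+P\log(2|A|)+1}L-P\log(1-\gamma)\le\frac{\varepsilon N}2$$
for suitable $\gamma$ and $L$.

Replacing the conditional law of $u$ under $\mathbb Q$ by the product law changes the divergence of $(D,\bar M,J,u)$ by exactly $\mathbb E_{\mathbb P}\log\Theta(u)$. By Eq. (S1), the new divergence is at most $H+\varepsilon N/2$. Discarding all of $\bar M$ except $q$ cannot increase it. Making the reference law of $q$ uniform adds at most $\log|\Phi|$. This proves part 1.

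**Novel episodes.** Fix a set $B$ of outcome–response pairs, and put $\psi_a(x)=\Pr((y,a)\in B\mid x,\text{teacher})$. Under $\mathbb Q$, this function is independent of $(\bar M,O,J)$. By Lemma 4,
$$|\langle p\circ O-q_0(J\cdot),\psi\rangle|\le\sqrt{|A|}\,\varepsilon'$$
except with $\mathbb Q$-probability $e^{-CN}$. By Eqs. (6) and (S1), the exception has $\mathbb P$-probability at most $(R+1)/C$. The total variation distance is therefore at most $\sqrt{|A|}\,\varepsilon'+(R+1)/C+\gamma$, which can be made smaller than $\varepsilon$. ∎

### 2.2 Writing the notebook

**Lemma 6.** *Suppose that, given the data and student, a target law for $\eta\in\mathbb R^P$ has expected divergence $K=O(N)$ from $\mathcal N(0,I_P)$. One can select $j$ with $\mathbb E\log j\le K+o(N)$ so that $(h_j(x^\mu))_\mu$ has the target law whenever $X$ lies outside an event of probability $o(1)$. On a novel cue, $h_j(x)$ is within $o(1)$ in total variation of a standard normal independent of the environment and student.*

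*Proof.* The prior covariance of the stored values is $\Gamma_{\mu\mu'}=(x^\mu\cdot x^{\mu'})^3$. Since $\mathbb E\|\Gamma-I\|_F^2\le15P^2/N^3$, we have $\|\Gamma-I\|_F\le N^{-1/4}$ with probability $1-o(1)$. If this fails, take $j=1$.

Otherwise, define a target for $h$ by drawing $\eta$ and conditioning the prior on $h(x^\mu)=\eta_\mu$ for all $\mu$. Its divergence from the prior is that of $\eta$ from $\mathcal N(0,\Gamma)$. In expectation this is at most
$$K+O(N^{-1/4})(P+\mathbb E|\eta|^2).$$
Equation (6) gives $\mathbb E|\eta|^2\le4K+2P$, so selection from the list has the stated cost.

For a novel cue, let $z_\mu=(x\cdot x^\mu)^3$. Then $\mathbb E|z|^2\le15P/N^3$. Given $\eta$, the value $h_j(x)$ is Gaussian with mean $z^T\Gamma^{-1}\eta$ and variance $1-z^T\Gamma^{-1}z$. These tend in probability to zero and one. ∎

*Proof of Theorem 1.* The chain rule splits the divergence in Proposition 5 into a term $K_1$ for $(q,J)$ and a term $K_2$ for $u$ given $(q,J)$. Select the student at cost at most $K_1+2$.

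To define the notebook target, draw $u$ from its law given $(D,q,J)$. Then draw a standard normal vector $\eta$ conditioned on $\phi_q(Jx^\mu,\eta_\mu)=u_\mu$ for every $\mu$. Its density relative to $\mathcal N(0,I_P)$ depends only on $u$, so its expected divergence is exactly $K_2$.

Apply Lemma 6. The address length is at most $K_1+K_2+o(N)$, and the responses satisfy parts 2 and 3 of Proposition 5 up to $o(1)$. All estimates are uniform over memories and environments. Starting from $\varepsilon/2$ proves the theorem. ∎

## 3 The tradeoff for a linear teacher

Fix $\theta>0$ and $c\ge0$. The *cost* of a memory is $H/N+\alpha E_m/(2\theta)+cE_g/2$. We show that the optimal cost tends to $\Lambda(\theta,c)$.

Write $y\in\mathbb R^P$ for the stored outcomes and $\hat w=X^T(XX^T+I/\mathcal S)^{-1}y$ for the posterior mean. A linear prediction $m\cdot x$ computed from the data has
$$E_g=1-G+\mathbb E|\hat w-m|^2/N+o(1).\tag{S2}$$
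Define the energy
$$\mathcal E(u,m)=\frac{|y-u|^2}{2\theta}+\frac c2|\hat w-m|^2.$$

### 3.1 Gaussian codes

Let the coordinate pairs of $(v,m)$ be independent $\mathcal N(0,C)$ variables, and let $\eta\sim\mathcal N(0,I_P)$ be independent of them. Put
$$\mathcal Z_{C,\tau}=\mathbb E_{v,m,\eta}\,e^{-\mathcal E(Xv+\tau\eta,\,m)}.$$

This Gaussian integral factorizes in the singular basis of $X$. In a mode with squared singular value $\lambda$, the outcome is $\sqrt{Y_\lambda}\,\zeta$ and the posterior mean is $s\sqrt{\lambda/Y_\lambda}\,\zeta$. The variables $\zeta$ are independent standard normals.

Each of the $P$ outcome modes contributes $\frac12[\log(V_\lambda/\theta)+Y_\lambda\zeta^2/V_\lambda]$ to $-\log\mathcal Z_{C,\tau}$. After weighting by the recall term, a mode of $m$ has mean $C_{12}\sqrt{\lambda Y_\lambda}\,\zeta/V_\lambda$ and variance $C_{22}-\lambda C_{12}^2/V_\lambda$. Integrating these $N$ modes gives the second term of Eq. (2). Thus
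$$-N^{-1}\log\mathcal Z_{C,\tau}\to\Psi(C,\tau)\tag{S3}$$
in probability and in mean, for either spherical or Gaussian cues.

Take as target the prior of $(v,m,\eta)$ weighted by $e^{-\mathcal E}/\mathcal Z_{C,\tau}$. Its divergence plus its mean energy is $-\log\mathcal Z_{C,\tau}$. Select $(v,m)$ from a Gaussian list, and then select the notebook by Lemma 6. On that lemma's exceptional event, store an extra symbol that sets both readouts to zero. By Eqs. (S2) and (S3), systems of the form (4) attain cost at most $\Lambda+o(1)$.

### 3.2 No memory does better

**Reduction to a partition function.** Take nearly optimal memories. Comparison with the memory that always answers zero bounds $H/N$, $E_m$ and $E_g$; if $c=0$, we first set $g=0$.

For a large integer $T$, clip both readouts to $[-T,T]$ and round them to multiples of $1/T$. Each root-mean-square error increases by at most $1/T+(\mathbb E(|y^1|-T)_+^2)^{1/2}$, which vanishes as $T\to\infty$.

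Apply Proposition 5 to the resulting pair-valued readout. Outcomes are standard normal and responses are bounded, so the change in generalization error vanishes with $\varepsilon$. From now on, $u\in[-T,T]^P$ denotes the recall components.

Let $\bar g(z)$ be the mean prediction under $q(\cdot\mid z)$. With $z=Jx$, put $b=\mathbb E_x[z\bar g(z)]$ and $m=J^Tb$. Then $b$ does not depend on $J$, $|b|\le T$, and $m\cdot x$ is the projection of $\bar g(Jx)$ onto linear functions. Since the teacher is linear, using this projection cannot increase generalization error.

By Eqs. (6) and (S2), the cost is, up to arbitrarily small errors, at least
$$\frac c2(1-G)-\frac1N\mathbb E\log\mathcal Z,\qquad\mathcal Z(X,y)=\mathbb E_{\Pi_X}e^{-\mathcal E(u,m)}.\tag{S4}$$

**Passing to Gaussian cues.** Multiply the rows of $X$ by independent lengths so that they become $\mathcal N(0,I/N)$. Recompute $y$ and $\hat w$ with the same teacher and noise. In probability, $X$ changes by $o(1)$ in operator norm, while $y$ and $\hat w$ change by $o(\sqrt N)$.

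The functions $\log q$ are Lipschitz, so $\log\mathcal Z$ changes by $o(N)$. This also holds in mean, because $0\le-\log\mathcal Z\le O(N+|y|^2+|\hat w|^2)$. We may therefore evaluate Eq. (S4) with Gaussian $X$.

**Mixing the episodes.** For an orthogonal $P\times P$ matrix $\Omega$, the pair $(\Omega X,\Omega y)$ now has the same law as $(X,y)$ and the same posterior mean. With $\Omega$ uniform, Jensen's inequality gives
$$\mathbb E\log\mathcal Z\le\mathbb E\log\bar{\mathcal Z},\qquad\bar{\mathcal Z}=\mathbb E_\Omega\,\mathcal Z(\Omega X,\Omega y).$$
The quantity $\bar{\mathcal Z}$ is the average of $e^{-\mathcal E(\tilde u,m)}$, where $\tilde u=\Omega^Tu$ and $u$ is generated from the rows of $\Omega XJ^T$.

Given $(q,J)$, the law of $\tilde u$ is invariant under every orthogonal map that fixes the columns of $XJ^T$, since such a map can be absorbed into $\Omega$. Consequently
$$\tilde u=XJ^Ta+\tau\sqrt P\,e.\tag{S5}$$
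Here $e$ is a uniform unit vector orthogonal to those columns, and it is conditionally independent of the random pair $(a,\tau)$.

**Bounding the parameters.** For suitable constants $K,\beta>0$, the following hold with probability tending to one:

- $\|X\|\le K$, $|y|\le K\sqrt N$ and $|\hat w|\le\sqrt N$;
- at least $\beta N$ singular values of $X$ exceed $\beta$.

Work on this event. Projecting $b$ onto the unit ball can only lower the energy, so assume $|b|\le1$.

For a fixed unit vector $a$, the vector $J^Ta/\sqrt N$ is uniform on the sphere. Projecting it onto the large singular directions gives
$$\Pr_J\big(|XJ^Ta|\le2\gamma\sqrt N\big)\le(C_\beta\gamma)^{\beta N}$$
for small $\gamma$. Take a union bound over a $\gamma/K$-net of unit vectors in $\mathbb R^k$. For any fixed $C_0$, a sufficiently small $\gamma$ then ensures that the least singular value of $XJ^T$ exceeds $\gamma\sqrt N$, except with probability $e^{-C_0N}$.

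For the remaining frames, $|\tilde u|\le T\sqrt P$ confines $(a,\tau,b)$ to a compact set independent of $N$. Round these parameters to a finite grid of mesh $\delta$, keeping $|b|\le1$. The energy changes by $O(\delta)N$.

**Comparison with Gaussian codes.** A standard Gaussian $k\times N$ matrix has the form $\Gamma=(\Gamma\Gamma^T/N)^{1/2}J$, with independent factors. Likewise, $e$ can be generated by projecting a standard Gaussian $\eta$ off the columns of $XJ^T$ and normalizing. Conditional on $(J,e)$, for large $N$, we have
$$\|\Gamma-J\|\le\delta\sqrt N,\qquad|\eta-\sqrt P\,e|\le\delta\sqrt N$$
with probability at least one half.

The pair $(\Gamma^Ta,\Gamma^Tb)$ is a Gaussian code whose covariance $C$ is the Gram matrix of $(a,b)$. In particular $C_{22}\le1$. It follows that
$$\bar{\mathcal Z}\le e^{-C_0N}+2e^{O(\delta)N}\sum_{\text{grid}}\mathcal Z_{C,\tau}.$$
Since $\bar{\mathcal Z}\le1$ everywhere, Eq. (S3) and Fatou's lemma give
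$$\liminf\big(-N^{-1}\mathbb E\log\bar{\mathcal Z}\big)\ge\min\{C_0,\ \min\Psi-O(\delta)\}.$$
Choose $C_0>\min\Psi$. Then let $\delta\to0$, $\varepsilon\to0$ and $T\to\infty$, in that order. The optimal cost has lower limit at least $\Lambda$, which proves the necessity of Eq. (3).

### 3.3 From costs to achievable triples

Letting $Z$ choose among memories averages their sizes and errors. For any class closed under this operation, the set $\mathcal R_N$ of triples bounding some member's $(H/N,E_m,E_g)$ is convex and upward closed.

Suppose that, for every strictly positive weight vector $n$, the upper limit of $\inf_{z'\in\mathcal R_N}n\cdot z'$ is at most $n\cdot z$. We claim that the class achieves $z$.

Otherwise, for some $\varepsilon>0$, the point $z+\varepsilon\mathbf 1$ lies outside $\mathcal R_N$ for infinitely many $N$. Separate it with nonnegative weights $n_N$ that sum to one, and pass to a limit $n$. All coordinates in $\mathcal R_N$ are nonnegative. The optimal cost for the weights $n+\delta\mathbf 1$ therefore has upper limit at least $n\cdot z+\varepsilon$, a contradiction for small $\delta$.

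Applying this claim to mixtures of the systems in Section 3.1 completes the proof of Theorem 2. ∎

## 4 The storage threshold

Set $c=0$, and write $V_\lambda=a\lambda+t$ with $a=C_{11}\ge0$ and $t=\tau^2+\theta\ge\theta$. The function $\Psi$ tends to infinity with $a+t$, so its minimum is attained.

**Above the threshold.** If $\theta\le\sigma^2$, pointwise minimization gives $V_\lambda=Y_\lambda$. The unique minimizer is $(a,t)=(s,\sigma^2)$, and
$$\Lambda(\theta,0)=I_*+\frac\alpha2\log\frac{\sigma^2}\theta+\frac\alpha2.\tag{S6}$$
Taking $\theta$ equal to the right side of Eq. (5) proves the lower bound on $e(R)$.

In the corresponding code, $v$ is a posterior sample and costs $NI_*+o(N)$. The residual $y-Xv$ has law $\mathcal N(0,\sigma^2I)$. The vector $\eta$ is drawn from its posterior under the model that this residual equals $\tau\eta$ plus noise of variance $\theta$. This costs $\frac P2\log(\sigma^2/\theta)+o(N)$ and leaves error $\theta+o(1)$, proving Theorem 3(2).

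**Below the threshold.** Differentiation gives
$$(a-s)\,\partial_a\Psi+(t-\sigma^2)\,\partial_t\Psi=\frac\alpha2\int\frac{(V_\lambda-Y_\lambda)^2}{V_\lambda^2}\,d\nu.$$
Let $\theta\ge\sigma^2$, and suppose a minimizer had $t>\theta$. Then $\partial_t\Psi=0$, and either $\partial_a\Psi=0$ or else $a=0$ and $\partial_a\Psi\ge0$. The left side would be nonpositive and the right side positive. Hence $\tau=0$, and linear readouts attain the optimal cost for every $\theta\ge\sigma^2$.

Now let $R\le I_*$. Equation (3) at $\theta=\sigma^2$ gives $\alpha(e(R)-\sigma^2)/(2\sigma^2)\ge I_*-R\ge0$. For every $\theta<\sigma^2$, the cost of $(R,e(R))$ is therefore at least that of $(I_*,\sigma^2)$, which a linear readout attains. By Section 3.3, mixtures of linear readouts attain $e(R)$. This proves the "if" direction of Theorem 3(1).

**The limit on generalization.** Fix $R\ge I_*$ and $\theta=e(R)$. The second integral in Eq. (2) is nonnegative, so minimizers stay in a compact set as $c\downarrow0$. By the envelope theorem, the right derivative of the minimum is the least derivative among the minimizers at $c=0$.

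These minimizers have $V_\lambda=Y_\lambda$ and $C_{12}^2/s\le C_{22}\le1$. At any of them,
$$2\,\partial_c\Psi=C_{22}+G-2C_{12}G/s.$$
The least value is $G-G^2/s$, attained at $C_{12}=G$ and $C_{22}=G^2/s$. Hence
$$\Lambda(\theta,c)=\Lambda(\theta,0)+\frac c2\Big(1-\frac{G^2}s\Big)+o(c).$$
A recall-optimal sequence meets Eq. (3) with equality at $c=0$. Subtracting and letting $c\downarrow0$ gives $e_g\ge1-G^2/s$.

The posterior sample satisfies $\mathbb E|v|^2/N\to s$ and $\mathbb E\,v\cdot w/N\to G$. The prediction $(G/s)\,v\cdot x$ therefore attains the bound, proving Theorem 3(3).

## 5 The structure of recall-optimal memories

Fix a recall-optimal sequence with $R\ge I_*$, and put $\theta=e(R)$.

### 5.1 Stored episodes resemble samples from the readout

Let $\mathbb P$ be the law of $(\bar M,D)$. Under $\mathbb Q$, keep the marginal of $\bar M$, draw independent uniform cues, and set $y^\mu=r(x^\mu)+\sqrt\theta\,\zeta_\mu$ with independent standard normal $\zeta_\mu$. Then
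$$\mathrm{KL}(\mathbb P\|\mathbb Q)=I(\bar M;D)-h(y\mid X)+\frac P2\log(2\pi\theta)+\frac{PE_m}{2\theta}.$$
The mutual information is at most $H$. The differential entropy is $h(y\mid X)=\frac P2\log(2\pi e\sigma^2)+NI_*+o(N)$. By Eq. (5), the divergence is $o(N)$.

Randomly permute the episodes after encoding. This makes them exchangeable given $\bar M$ and does not increase the divergence. Let $k_n$ be the expected conditional divergence of episode $n$, given $\bar M$ and the earlier episodes. Exchangeability and convexity make $k_n$ nondecreasing, and $\sum_nk_n=o(N)$. We can therefore choose $n$ such that
$$n/P\to1,\qquad k_1\le k_2\le\dots\le k_n\to0.\tag{S7}$$

**Removing rare responses.** Under $\mathbb P$, the pair $(y^1,y^2)$ converges in law to $\mathcal N(0,I_2)$. By Eq. (S7), it does so under $\mathbb Q$ as well. Dividing characteristic functions shows that the readouts at two fresh cues converge jointly to $\mathcal N(0,(1-\theta)I_2)$.

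Let $r_T$ be the readout clipped to $[-T,T]$. For fixed $T$, the random variable $\mathbb E_xr_T(x)^4$ thus has limiting mean at most 3 and vanishing variance. Let $T\to\infty$ slowly enough that this variable is at most 4 with probability tending to one. Use $r_T$ on those states and zero on the others.

This changes a novel response with vanishing probability. It preserves recall optimality because the outcomes have Gaussian tails. We now rename the modified readout $r$ and repeat the construction of $\mathbb Q$ and $n$. In every state, $\mathbb E_xr(x)^4\le4$, and hence $|v|^2\le2N$.

**Two identities.** Let $z$ be a vector determined by $\bar M$ and the first $n-1$ episodes. We claim that
$$\mathbb E[y^n\,z\cdot x^n]=\mathbb E[v\cdot z]/N+o(1)\tag{S8}$$
if $|z|/\sqrt N$ has bounded moments of every order, and that
$$\mathbb E[(v\cdot x^n)(z\cdot x^n)]=\mathbb E[v\cdot z]/N+o(1)\tag{S9}$$
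if $|z|/\sqrt N$ is bounded.

Both identities are exact when episode $n$ is redrawn from $\mathbb Q$. By Eq. (S7) and Pinsker's inequality, redrawing changes the joint law by $o(1)$ in total variation. It remains to check uniform integrability.

After redrawing, $\zeta=\sqrt N\,z\cdot x^n/|z|$ is uniformly sub-Gaussian and $y^n$ has a bounded fourth moment. Under $\mathbb P$, apply Eq. (6) to $\zeta^2\mathbf 1\{|\zeta|>T\}/8$. Since $k_n\to0$, this shows that $\zeta^2$ is uniformly integrable. Applied to $z$ and to $v$, this proves Eq. (S9). Equation (S8) follows by Hölder's inequality, since $y^n$ is Gaussian under $\mathbb P$.

The same comparison for $(y^n)^2$ gives
$$\mathbb E\|r\|^2\to1-\theta.\tag{S10}$$

### 5.2 The student's share of memory

Apply Eq. (S8) with $z=\sum_{\mu<n}y^\mu x^\mu$. By the teacher model, its left side equals $(n-1)s/N$. By exchangeability and Eq. (S8) with $z=v$, its right side equals
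$$\frac{n-1}N\,\mathbb E[y^n\,v\cdot x^n]+o(1)=\frac{n-1}N\cdot\frac{\mathbb E|v|^2}N+o(1).$$
Hence $\mathbb E|v|^2/N\to s$. Equation (S10) then gives $\mathbb E\|r_\perp\|^2\to\sigma^2-\theta$. Equations (S8) and (S9) with $z=v$ give
$$\mathbb E(y^n-v\cdot x^n)^2\to1-2s+s=\sigma^2.$$

Suppose the original readout was linear. Its norm is then bounded in probability, because its values on fresh cues converge in law. Clipping at $T\to\infty$ consequently leaves $\mathbb E\|r_\perp\|^2\to0$. This forces $\theta=\sigma^2$, or $R=I_*$, which proves the "only if" direction of Theorem 3(1).

### 5.3 The student's knowledge of the teacher

Let $X_n$ contain the first $n$ cues, and put $B=(X_n^TX_n+I/\mathcal S)^{-1}$. Let $B_-$ be the same matrix without cue $n$. The Sherman–Morrison formula gives
$$Bx^n=\frac{B_-x^n}{1+x^n\cdot B_-x^n}.$$
The denominator is at least one and converges in probability to $1+\chi$. Define $\Upsilon=\mathbb E[v^TBv]/N$. The rank-one update shows that $\Upsilon=\mathbb E[v^TB_-v]/N+o(1)$.

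Let $\hat w_n=B\sum_{\mu\le n}y^\mu x^\mu$. Use exchangeability, and apply Eqs. (S8) and (S9) with $z=B_-v$. This gives
$$\frac{\mathbb E\,v\cdot\hat w_n}N=\frac{\alpha\Upsilon}{1+\chi}+o(1),\qquad\frac{\mathbb E\,v^TBX_n^TX_nv}N=\frac{\alpha\Upsilon}{1+\chi}+o(1).$$
Since $BX_n^TX_n=I-B/\mathcal S$, the left side of the second identity is $s-\Upsilon/\mathcal S+o(1)$. Equation (7) now implies $\Upsilon\to s\chi$, and therefore
$$\mathbb E\,v\cdot\hat w_n/N\to s(1-\chi/\mathcal S)=G.$$

Finally, posterior means form a martingale and $n/P\to1$, so
$$\mathbb E|\hat w-\hat w_n|^2=\mathbb E|\hat w|^2-\mathbb E|\hat w_n|^2=o(N).$$
The memory depends on the teacher only through the data, so $\mathbb E\,v\cdot w=\mathbb E\,v\cdot\hat w$. Thus $\mathbb E\,v\cdot w/N\to G$, completing the proof of Theorem 4. ∎
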